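# Multiclass Linear Classification Needs a Logarithmic Number of Bits per Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits per weight a linear classifier needs in order to keep a constant fraction of the optimal error exponent of a Gaussian Mixture Model with $k$ classes. For equiangular means, Ghane, Akhtiamov and Hassibi observed that one bit is often enough. We prove that for general correlations between the means, $\log_2k+O(1)$ fixed-point bits are necessary in the worst case and always sufficient, even when the weights are learned from corrupted labels. For means on a short arc, the best one-bit classifier keeps only a fraction $(2/\sqrt\pi+o(1))\sqrt{\log k}/k$ of the exponent, while a fraction of order $1/k$ is attainable for every mixture. We then construct mixtures that require $\Omega(\log k)$ bits even if the basis is chosen freely, every feature has its own codebook and every class has its own scale.

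## 1 Introduction

Storing each weight in a few bits is a standard way to reduce the cost of a large model. To judge a quantization method, one needs to know how much accuracy must be lost by every model of the same precision, however it is trained.

Ghane, Akhtiamov and Hassibi [1] raised this question for multiclass linear classification. They asked what the best one-bit classifier can achieve and whether it can be learned efficiently. For a Gaussian Mixture Model (GMM) with corrupted labels, they found that strong $\ell_\infty$ regularization often gives one-bit weights that perform almost as well as ridge regression. Their analysis gives all pairs of means the same correlation, an assumption that they present as a way of making the results explicit.

We keep their model and allow an arbitrary correlation matrix. This changes the answer. When the classes form long chains of near neighbors, the weights must move in a prescribed direction at every link, and a small alphabet runs out of room.

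In particular, we exhibit mixtures on which every one-bit classifier loses a factor of order $k/\sqrt{\log k}$ in the error exponent, and we determine the leading constant. No loss, regularizer or rounding rule avoids this. We also give a simple quantizer that loses at most a factor $O(k)$ with one bit, and an arbitrarily small fraction with $\log_2k+O(1)$ bits. Finally, we show that floating-point numbers, learned codebooks, row and column scales and rotations can save at most a constant factor in the worst-case number of bits.

## 2 Related works

The closest works are [1] and its binary predecessor [2]. Lemma 2 of [2] identifies the best single sign vector for two known means, which keeps a fraction $2/\pi$ of the exponent. The paper [1] analyzes specific regularizers for $k$ equiangular classes and gives no bound for the best quantized classifier. The same authors show in [3] that all layers of a random features model except the last can be quantized to one bit without loss. Our results concern a last layer with many outputs.

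Precise asymptotics for multiclass GMMs were obtained in [4, 5], and recently through a matrix version of the Convex Gaussian Min-Max Theorem [6]. These methods evaluate a given convex program. Our lower bounds must cover all quantized matrices, and the proofs are geometric.

Lower bounds for quantization are known for the estimation error of linear models [7] and for layerwise calibration error [8]. Those criteria measure closeness to a given model, whereas a good classifier may be far from the full-precision one. Håstad [9] showed that representing a threshold function exactly can require very large weights. His obstruction grows with the dimension. Ours grows with the number of classes and does not depend on the dimension.

We borrow several tools. Our last lower bound uses Alon's dense forests [10], the cone argument behind Aleksandrov's maximum principle [11], and a discrete form of the length–area method [12]. It was suggested by Kovalev's theorem that maps satisfying an angular monotonicity condition are quasiconformal [13]. The upper bound uses dithered rounding [14].

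## 3 Setup and preliminaries

### 3.1 The Gaussian mixture model with corruption

There are $k$ equally likely classes with means $\mu_1,\dots,\mu_k\in\mathbb R^d$. An input from class $a$ has law $\mathcal N(\mu_a,\sigma^2I)$. We observe $n$ independent samples, and each label is replaced with probability $c$ by a uniformly chosen wrong label.

The vectors $(\mu_{1,i},\dots,\mu_{k,i})$, $i=1,\dots,d$, are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma_{ab}=v_a\cdot v_b$ for distinct unit vectors $v_1,\dots,v_k$. We write
$$\delta_{ab}=|v_a-v_b|,\qquad \delta=\min_{a\ne b}\delta_{ab}.$$
Assumption (A2) of [1] is the case $\Sigma_{ab}=r$ for all $a\neq b$.

### 3.2 Classification error for linear classifiers

On $\mathbb R^d$ we use $\langle x,y\rangle=x^Ty/d$ and $\|x\|^2=\langle x,x\rangle$. A matrix $W\in\mathbb R^{d\times k}$ with columns $w_a$, together with intercepts $\beta_a$, predicts $\arg\max_a(\langle w_a,x\rangle+\beta_a)$. The classifiers in [1] have no intercepts. Our constructions have none either, while our lower bounds allow arbitrary real intercepts.

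Define the *margin* and the *efficiency* by
$$\gamma=\min_{a\ne b}\frac{\langle\mu_a,w_a-w_b\rangle+\beta_a-\beta_b}{\|w_a-w_b\|},\qquad \eta=\Big(\frac{2\gamma}{\delta}\Big)^2,$$
with $\gamma=0$ if the minimum is negative or two columns coincide. If $Q$ is the standard Gaussian tail, the classification error satisfies
$$\tfrac1k\,Q(\gamma\sqrt d/\sigma)\le P_e\le k\,Q(\gamma\sqrt d/\sigma).$$
When $\gamma>0$, adding the inequalities for $(a,b)$ and $(b,a)$ gives
$$2\gamma\|w_a-w_b\|\le\langle\mu_a-\mu_b,w_a-w_b\rangle. \tag{1}$$
Hence $\eta\le1+o(1)$, and $w_a=\mu_a$ attains this. The Bayes classifier is linear, so for $\sigma^2=o(d)$,
$$P_e=\exp\Big(-(\eta+o(1))\frac{\delta^2d}{8\sigma^2}\Big)=P_{\rm Bayes}^{\,\eta+o(1)}.$$
Thus $\eta$ is the fraction of the optimal error exponent that the classifier keeps.

### 3.3 Number formats

We consider three increasingly general formats with $L\ge2$ levels, that is, with $\log_2L$ bits per weight.

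- **(F1) Fixed point.** All entries of $W$ lie in one arithmetic progression with $L$ terms. The case $L=2$ is the one-bit format of [1].
- **(F2) Feature codebooks.** Each row of $W$ takes at most $L$ distinct values. This includes floating point and per-feature scales.
- **(F3) Feature codebooks and class scales.** $W=W'\operatorname{diag}(t_1,\dots,t_k)$, where $W'$ is in (F2) and the $t_a$ are real. For $L=2$ this includes sign matrices with arbitrary row and column scales.

### 3.4 Why equiangular means are special

If $\Sigma_{ab}=r$ for all $a\ne b$ and $w_a=\operatorname{sign}(\mu_a)$, then
$$\langle\mu_a,w_a-w_b\rangle\to\sqrt{2/\pi}\,(1-r),\qquad \|w_a-w_b\|^2\to\tfrac4\pi\arccos r.$$
So $\eta\to(1-r)/\arccos r$, which does not depend on $k$. We will see that this independence fails for general $\Sigma$.

Sparsification behaves differently. Keeping the first $sd$ coordinates of each mean gives $\eta\to s$ for every $\Sigma$ and $k$.

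### 3.5 Overview of approach

Rounding the means directly calls for about $\log_2(1/\delta)$ bits, which is unbounded for fixed $k$. We instead sort the $k$ means in each coordinate and shorten every gap to length $O(\delta)$. This leaves a range of $O(k\delta)$. The map is monotone and 1-Lipschitz, which preserves the margin after a correction.

The lower bounds start from (1), which forces the weight increments between neighboring classes to align with the increments of the means. In fixed point, summing along a chain finishes the argument. Richer formats can use very different scales at different links, so we place the chains inside planar configurations that control those scales.

## 4 Main Results

### 4.1 Assumptions and notation

- **(A1)** The data follows the model of Section 3.1 with $c<1-1/k$.
- **(A2′)** The means are Gaussian with an arbitrary correlation matrix $\Sigma$, as in Section 3.1.
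- **(A3)** The quantities $k,\Sigma,c$ and $d/n$ are fixed as $n\to\infty$, and $\sigma^2=o(n)$.

"W.h.p." means with probability tending to one as $n\to\infty$. The letter $C$ denotes a positive absolute constant that may change between occurrences, and $\epsilon_0>0$ is a small absolute constant. The lower bounds use only (A2′). They hold simultaneously for all classifiers, including those chosen with knowledge of the means.

### 4.2 The optimal number of bits

Let $\mathrm{bits}_j(k,\eta)=\log_2L$, where $L$ is the least number of levels such that, for every $\Sigma$, w.h.p. some classifier in format (F$j$) has efficiency at least $\eta$.

**Theorem 4.1.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all $k\ge2$,*
$$\begin{aligned}
\log_2k-C_\eta&\le \mathrm{bits}_1(k,\eta)\le\log_2k+C_\eta,\\
\tfrac12\log_2k-C_\eta&\le \mathrm{bits}_2(k,\eta)\le\log_2k+C_\eta,\\
\tfrac14\log_2k-C_\eta&\le \mathrm{bits}_3(k,\eta)\le\log_2k+C_\eta.
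\end{aligned}$$

Informally, doubling the number of classes costs one more fixed-point bit in every weight, however large the dimension is.

### 4.3 The gap-clipping quantizer

**Theorem 4.2.** *Assume (A1), (A2′) and (A3). There is a rule that, given $\Sigma$, $c$ and the corrupted training set, outputs a classifier in (F1) without intercepts such that w.h.p.:*

1. *$\eta\ge\min(1,L/k)/C$, for any prescribed $L\ge2$;*
2. *$\eta\ge1-\epsilon$, for any prescribed $\epsilon\in(0,\frac12]$ and $L\ge C\max(k,1/\epsilon)\,\epsilon^{-1/2}\log(1/\epsilon)$.*

The rule averages the samples by label and then sorts $k$ numbers per feature. It uses $\Sigma$ only through $k+1$ scalars.

### 4.4 Main lower bounds

We begin with fixed point.

**Theorem 4.3 (Arc).** *Let $k\ge3$, $v_a=(\cos(a/k^2),\sin(a/k^2))$ and $x=\sqrt{2/\pi}\,(L-1)/(k-2)$. The following hold w.h.p.*

1. *If $x<1$, every classifier in (F1) has $\eta\le x\big(1+(2\log(1/x))^{1/4}\big)^2$.*
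2. *If $0<\epsilon\le\epsilon_0$ and some classifier in (F1) has $\eta\ge1-\epsilon$, then $L\ge k/(C\sqrt\epsilon)$.*
3. *If $\epsilon>0$ and $k\ge k_0(\epsilon)$, some one-bit classifier without intercepts has*
$$\eta\ge(1-\epsilon)\frac2{\sqrt\pi}\frac{\sqrt{\log k}}k.$$

Parts 1 and 3 match for $L=2$. Together with Theorem 4.2 they give the following.

**Corollary 4.4.** *As $k\to\infty$, the best one-bit efficiency on the arc is $(2/\sqrt\pi+o(1))\sqrt{\log k}/k$, and no $\Sigma$ is worse by more than a factor $C\sqrt{\log k}$. Moreover, for $1/k\le\epsilon\le\epsilon_0$,*
$$\mathrm{bits}_1(k,1-\epsilon)=\log_2k+\tfrac12\log_2(1/\epsilon)+O(\log\log(1/\epsilon)).$$

The one-bit bound applies to the signs of the solution of any regularized regression. One might hope to escape it by keeping the magnitude of each column, or by changing the basis. The next theorem rules this out.

**Theorem 4.5 (Forest).** *For every $k$ there is $\Sigma$ such that w.h.p. the following holds in every orthonormal basis of $\mathbb R^d$. Every classifier in (F2) satisfies $L\ge\eta^{225}\sqrt k/C$, and every classifier in (F3) satisfies $L^2\ge\eta^{225}\sqrt k/C$.*

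Thus any bounded number of bits loses a polynomial factor in these formats too. We have not optimized the exponent 225.

Our last result shows that, when little loss is tolerated, feature codebooks barely improve on the leading constant of fixed point.

**Theorem 4.6 (Truss).** *For every $k\ge2$ and $0<\epsilon\le\epsilon_0$ there is $\Sigma$ such that w.h.p., in every orthonormal basis, every classifier in (F2) with $\eta\ge1-\epsilon$ satisfies*
$$\log_2L\ge\Big(1-\frac C{\log(1/\epsilon)}\Big)\log_2k-\log_2(1/\epsilon).$$

## 5 Conclusion

The low cost of one-bit quantization found in [1] depends on the geometry of the means. For general correlations, $\Theta(\log k)$ bits per weight are necessary and sufficient, and in fixed point the number is determined up to an additive constant.

We leave open the factor $\sqrt{\log k}$ in the worst-case one-bit efficiency and the exact leading constants for (F2) and (F3). Our lower bounds do not cover factorized representations, which store our low-rank examples cheaply, or formats with several scales per class.

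## A Proof of Theorem 4.2

For a random variable write $\|Y\|=(\mathbb EY^2)^{1/2}$. Let $z\sim\mathcal N(0,\Sigma)$ and $\zeta\sim\mathcal N(0,1)$. Fix $s\ge2$ and $\bar k\ge k$, and put
$$p=\mathbb P(|\zeta|\le s),\quad \kappa^2=\mathbb E\min(\zeta^2,s^2),\quad \alpha=\sqrt{p^{-2}-1},\quad \rho=\frac{1+\alpha}\kappa+\frac1{8\bar k}.$$
Note that $p\ge0.95$ and $\rho\ge1/p$.

### A.1 Compressing the range

**Lemma A.1.** *There are Lipschitz functions $f_a:\mathbb R^k\to[-A,A]$, where $A=3\bar k\delta s^2$, such that for all $a\ne b$,*
$$X_{ab}:=\tfrac2\delta\,\mathbb E\,z_a(f_a-f_b)\ge\delta\kappa^2,\qquad \|f_a-f_b\|\le\rho X_{ab}.$$

*Proof.* Let $\chi(y)$ be $y$ clipped to $[-s,s]$ and then divided by $p$. It is $1/p$-Lipschitz, and Gaussian integration by parts gives $\mathbb E z_b\chi(z_a)=\Sigma_{ab}$. Consequently $\|\chi(z_a)-z_a\|^2=\kappa^2/p^2-1\le\alpha^2$.

If $\delta>1/(4\bar k)$, take $f_a=\chi(z_a)$. Then $|f_a|\le s/p\le A$, $X_{ab}=\delta_{ab}^2/\delta\ge\delta_{ab}$ and $\|f_a-f_b\|\le\delta_{ab}/p$, as required.

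Now let $\delta\le1/(4\bar k)$. Set $\tau=\delta s$ and
$$S=\bigcup_a[z_a-\tau/2,z_a+\tau/2],\qquad T(y)=|S\cap(-\infty,y]|-|S|/2,\qquad T_a=T(z_a).$$
The function $T$ is nondecreasing and 1-Lipschitz, with $|T|\le k\tau/2$. Each $T_a$ is a Lipschitz function of $z$. Define
$$I_a=\int_0^{z_a}(T(y)-T_a)\,dy,\qquad \lambda_a=k\tau+\mathbb EI_a,\qquad f_a=T_a+\lambda_a\chi(z_a).$$
Since $-k\tau|z_a|\le I_a\le0$, we have $0\le\lambda_a\le k\tau$, and hence $|f_a|\le A$.

Fix $a\ne b$, and let $Y=T_a-T_b$ and $\lambda=\lambda_a-\lambda_b$. From $|Y|\ge\min(|z_a-z_b|,\tau)$ we get $\|Y\|\ge\delta\kappa$. As $T$ is monotone and 1-Lipschitz,
$$z_aY+I_a-I_b=\int_{z_b}^{z_a}(T(y)-T_b)\,dy\ge\tfrac12Y^2.$$
Therefore
$$H:=\mathbb Ez_aY+\lambda\ge\tfrac12\|Y\|^2\ge\tfrac12\delta\kappa\|Y\|. \tag{2}$$
Exchanging $a$ and $b$ gives $\mathbb Ez_bY+\lambda\le0$. Together with (2), this shows $|\lambda|\le\|Y\|$.

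Since $1-\Sigma_{ab}=\delta_{ab}^2/2$,
$$X_{ab}=\frac{2H}\delta+\frac{\lambda_b\delta_{ab}^2}\delta\ge\delta\kappa^2.$$
For the second claim, write
$$f_a-f_b=(Y+\lambda z_a)+\lambda(\chi(z_a)-z_a)+\lambda_b(\chi(z_a)-\chi(z_b)).$$
The first term has squared norm $\|Y\|^2-(\mathbb Ez_aY)^2+H^2\le(\|Y\|+H)^2$. By (2),
$$\|f_a-f_b\|\le(1+\alpha)\|Y\|+H+\frac{\lambda_b\delta_{ab}}p\le\Big(\frac{1+\alpha}\kappa+\frac\delta2\Big)\frac{2H}\delta+\frac1p\,\frac{\lambda_b\delta_{ab}^2}\delta\le\rho X_{ab}.\qquad\square$$

### A.2 Rounding

Let $U$ be uniform on $[0,1)$. The variable $\lfloor y+U\rfloor-\lfloor y'+U\rfloor$ has mean $y-y'$ and takes at most two values, which are consecutive integers. Thus
$$\mathbb E(\lfloor y+U\rfloor-\lfloor y'+U\rfloor)^2\le(y-y')^2+\min(|y-y'|,\tfrac14). \tag{3}$$
Put $h=2A/(L-1)$. For each feature draw an independent $U$, shared by all classes, and set
$$w_a=\lfloor(f_a+A)/h+U\rfloor\in\{0,\dots,L-1\}.$$
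By the law of large numbers, the efficiency converges to a limit $\eta_\infty$. Lemma A.1 and (3) give
$$\frac1{\eta_\infty}=\max_{a\ne b}\frac{h^2\,\mathbb E(w_a-w_b)^2}{X_{ab}^2}\le\rho^2+\min\Big(\frac{\rho h}{\delta\kappa^2},\frac{h^2}{4\delta^2\kappa^4}\Big),\qquad \frac h\delta=\frac{6\bar ks^2}{L-1}.$$
For part 1, take $s=2$ and $\bar k=k$, which gives $1/\eta_\infty\le C(1+k/L)$.

For part 2, take $\bar k=\max(k,1/\epsilon)$ and $s^2=C\log(1/\epsilon)$, so that $\rho\le1+\epsilon/4$. The hypothesis on $L$ makes the minimum at most $\epsilon/4$. Hence $\eta_\infty\ge1/(1+\epsilon)>1-\epsilon$.

### A.3 Learning from corrupted labels

Let $m_a$ be the average of the samples labeled $a$, and let $\bar m=\frac1k\sum_am_a$ and $\bar\mu=\frac1k\sum_a\mu_a$. With $\theta=1-ck/(k-1)>0$,
$$\|m_a-\theta\mu_a-(1-\theta)\bar\mu\|^2=O_{\mathbb P}\big((1+\sigma^2)/n\big).$$
So $\hat\mu_a=\bar m+(m_a-\bar m)/\theta$ satisfies $\|\hat\mu_a-\mu_a\|\to0$ in probability.

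Apply the rule above to $\hat\mu$, with the same dithers, and call the result $\hat w_a$. The $f_a$ are Lipschitz, so (3) gives $\|\hat w_a-w_a\|\to0$ in probability. The limiting efficiency is therefore unchanged. $\square$

## B Proof of Theorem 4.3

Put $\nu=\sqrt{2/\pi}$ and $\theta_j=(j+\frac12)/k^2$. Then $\delta=2\sin(1/(2k^2))\le k^{-2}$. The unit chords
$$e_j=(v_{j+1}-v_j)/\delta=(-\sin\theta_j,\cos\theta_j)$$
satisfy $|e_j-e_{j-1}|=\delta$. Write $\Delta_j=w_{j+1}-w_j$.

### B.1 Parts 1 and 2

Assume $\eta>0$. After a common shift and scaling, the entries of $W$ have absolute value at most $(L-1)/2$, and each $\Delta_j$ has integer entries.

The vector $\zeta_j=(\mu_{j+1}-\mu_j)/\delta$ has i.i.d. standard Gaussian entries. Set $\zeta_0=\zeta_k=0$. Summation by parts and the law of large numbers give
$$\sum_{j=1}^{k-1}\langle\zeta_j,\Delta_j\rangle=\sum_{a=1}^k\langle w_a,\zeta_{a-1}-\zeta_a\rangle\le\frac{L-1}2\,\nu\,(2+(k-2)\delta)+o(1).$$
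So w.h.p. every classifier has an index $j$ with $h:=\langle\zeta_j,\Delta_j\rangle\le x$. Put $s=\|\Delta_j\|>0$. By (1),
$$\sqrt\eta\,s\le h\le x. \tag{4}$$

*Part 1.* For $t>0$ and standard Gaussian $\zeta$, we have $\mathbb E(|\zeta|-t)_+^2<e^{-t^2/2}$. Every integer $y$ satisfies $|y|\le y^2$. Using $|\zeta|\le t+(|\zeta|-t)_+$ and Cauchy–Schwarz, we obtain $h\le ts^2+e^{-t^2/4}s$ w.h.p.

Choose $t=\sqrt{2\log(1/x)}$. Then (4) yields $\eta\le tx+\sqrt{x\eta}$, so $\sqrt\eta\le\sqrt x\,(1+\sqrt t)$.

*Part 2.* Let $\omega=h/s^2$. By (4),
$$\omega\ge\frac\eta x\ge\frac1{2x},\qquad \|\zeta_j-\omega\Delta_j\|^2=\|\zeta_j\|^2-\frac{h^2}{s^2}\le\epsilon+o(1).$$
Consider the points of $[0,2]$ at distance at least $\min(\omega,1)/4$ from $\omega\mathbb Z$. They have Gaussian measure at least $1/C$ and form at most $4x+2$ intervals. By the Glivenko–Cantelli theorem, w.h.p. and uniformly in $\omega\ge1/(2x)$, this set contains a fraction at least $1/C$ of the entries of $\zeta_j$.

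The entries of $\omega\Delta_j$ lie in $\omega\mathbb Z$, so $\epsilon\ge\min(x^{-2},1)/C$. For $\epsilon\le\epsilon_0$ this forces $x\ge1/(C\sqrt\epsilon)$.

### B.2 Part 3

Most steps will flip only features far in the Gaussian tail, where a flip gains the most signal. There are few such features, so occasional steps reset them and make up the lost signal with ordinary features.

Describe a feature by $g=(g_0,\zeta)\sim\mathcal N(0,I_2)$, with $z_a=g\cdot v_a$. We define $w_a\in\{0,1\}$ from $g$ and independent randomness, and apply the rule independently to each feature.

Fix $\epsilon\in(0,1)$. Let $\varphi$ be the Gaussian density and $B=\lceil\log k\rceil$. Put $J=\lfloor(k-1)/B\rfloor$, and define $t>0$ by
$$\varphi(t)=(1-\epsilon/2)\,\nu B/k.$$
Then $t\sim\sqrt{2\log k}$. In this subsection, $o(1)$ refers to $k\to\infty$.

Reserve a feature with probability $10/k$. Treat an unreserved feature as follows.

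- If $\zeta>t$, draw $i$ uniformly from $\{1,\dots,B-1\}$ and start with $w_1=0$. Switch to 1 at each step $j\equiv i\pmod B$, and back to 0 at each step $j\equiv0\pmod B$.
- If $\zeta\le t$, draw $i$ uniformly from $\{1,\dots,J\}$. Start with $w_1=\mathbf 1\{\zeta<0\}$, and switch to $\mathbf 1\{\zeta>0\}$ at step $iB$.

Let $h_j$ be the contribution of the unreserved features to $\mathbb E\zeta\Delta_j$, and let $q_j$ be their contribution to $\mathbb P(\Delta_j\ne0)$. For $B\nmid j$,
$$h_j=(1-10/k)\frac{\varphi(t)}{B-1}=(1-\epsilon/2+o(1))\frac\nu k,\qquad q_j\le\frac{h_j}t.$$
For $B\mid j$,
$$h_j=(1-10/k)\Big(\frac{\nu-\varphi(t)}J-\varphi(t)\Big)=(\epsilon/2+o(1))\frac{\nu B}k,\qquad q_j\le\frac1J+Q(t)=(1+o(1))\frac Bk.$$
All $h_j$ are positive for large $k$, and $\sum_jh_j\le\mathbb E|\zeta|\le1$ by telescoping.

The reserved features make intercepts unnecessary. Such a feature starts at 0. If $g_0<0$, it switches permanently to 1 at a random step, which equals $j$ with probability $\sqrt{2\pi}\,h_j\tan\theta_j\cdot k/10$. These probabilities sum to less than 1, since $\tan\theta_j\le2/k$. In all other cases it stays at 0.

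This adds at most $3h_j/k$ to $\mathbb P(\Delta_j\ne0)$ and gives
$$\mathbb Eg\Delta_j=(-h_j\tan\theta_j,\,h_j)=\frac{h_j}{\cos\theta_j}\,e_j.$$
The ratio $h_j^2/\|\Delta_j\|^2$ is at least $(1-\epsilon/2-o(1))\nu t/k$ when $B\nmid j$. When $B\mid j$ it is at least $\epsilon^2(\log k)/(Ck)$, which is larger. So for large $k$ every ratio is at least
$$\eta':=(1-\tfrac34\epsilon)\frac2{\sqrt\pi}\frac{\sqrt{\log k}}k.$$

Finally, $v_a\cdot e_j=\sin(a/k^2-\theta_j)$ is at least $\delta/2$ for $j<a$ and at most $-\delta/2$ for $j\ge a$. Summing over the steps between any two classes $a$ and $b$,
$$\mathbb Ez_a(w_a-w_b)\ge\frac\delta2\sum_jh_j\ge\frac\delta2\sqrt{\eta'}\sum_j\|\Delta_j\|\ge\frac\delta2\sqrt{\eta'}\,\|w_a-w_b\|.$$
The law of large numbers completes the proof. $\square$

## C Two lemmas for general formats

The first lemma reduces Theorems 4.5 and 4.6 to deterministic statements about points in a plane.

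**Lemma C.1.** *Let $p_1,\dots,p_k\in\mathbb R^2$ have pairwise distances at least 1, and let $\epsilon'>0$. There is $\Sigma$ for which, w.h.p., $\mathbb R^2$ can be identified isometrically with a subspace of $(\mathbb R^d,\|\cdot\|)$ so that the following holds. Every classifier of efficiency $\eta$ satisfies, after a change of intercepts and for any $0<\gamma\le\sqrt\eta/2-\epsilon'$,*
$$\langle p_a,w_a-w_b\rangle+\beta_a-\beta_b\ge\gamma\|w_a-w_b\|>0\qquad(a\ne b). \tag{5}$$

*Proof.* Take $v_a=(\vartheta p_a,\sqrt{1-\vartheta^2|p_a|^2})$ for a small $\vartheta>0$, so that $\delta\ge\vartheta$. Write $\mu_a=\sum_{j=1}^3v_{a,j}g_j$ with independent standard Gaussian vectors $g_j\in\mathbb R^d$. Identify $\mathbb R^2$ with the span of $g_1,g_2$ by Gram–Schmidt.

Then $\mu_a=g_3+\vartheta(p_a+\xi_a)$, where $\|\xi_a\|\le\vartheta|p_a|^2+o(1)$. For small $\vartheta$ this is at most $\epsilon'$ w.h.p. Use the intercepts $(\beta_a+\langle g_3,w_a\rangle)/\vartheta$. $\square$

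As in (1), inequality (5) implies
$$2\gamma\|w_a-w_b\|\le\langle p_a-p_b,w_a-w_b\rangle. \tag{6}$$
Nothing below depends on the position of the plane relative to the coordinate axes. This is why the conclusions hold in every orthonormal basis.

**Lemma C.2.** *Let $w^0,\dots,w^m$ be columns of $W$, and let $E=\sum_j\|w^{j+1}-w^j\|^2$.*

1. *If $W$ is in (F2), then $\|w^m-w^0\|\le\sqrt{LE}$.*
2. *If $W$ is in (F3), $w^0\ne0$ and $\|w^j-w^0\|\le\|w^0\|/2$ for all $j$, then $w^m$ is within $60L\sqrt E$ of the line $\mathbb Rw^0$.*

*Proof.* For part 1, erase the loops from the sequence of values of one coordinate. Its total change is then a sum of at most $L-1$ of its original increments. Apply Cauchy–Schwarz and average over the coordinates.

For part 2, scale so that $\|w^0\|=1$. The claim is trivial unless $L\sqrt E\le1/40$, which we assume. By averaging, some coordinate $i$ has $w_i^0\ne0$ and $\sum_j(w_i^{j+1}-w_i^j)^2\le E\,(w_i^0)^2$. Put $r_j=w_i^j/w_i^0$, so that $r_0=1$ and $\sum_j(r_{j+1}-r_j)^2\le E$.

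When $r_j\ne0$, let $y^j=w^j/r_j$. The class scale cancels in this ratio, so each coordinate of $y^j$ takes at most $L^2$ values as $j$ varies.

We show by induction that $r_j\in[\frac13,3]$. Suppose this holds for $j<J$. Then $r_J\ge\frac13-\frac1{40}>0.3$, and for $j<J$,
$$\|y^{j+1}-y^j\|\le\frac{\|w^{j+1}-w^j\|}{0.3}+\frac{1.5\,|r_{j+1}-r_j|}{0.09}.$$
The squares of these increments sum to at most $400E$. Part 1, with $L^2$ values, gives $\|y^J-w^0\|\le20L\sqrt E\le\frac12$. Hence $r_J=\|w^J\|/\|y^J\|\in[\frac13,3]$.

At $J=m$ we obtain $\|w^m-r_mw^0\|\le60L\sqrt E$. $\square$

## D Proof of Theorem 4.5

### D.1 The configuration

Alon [10] proved that there is a set $F\subset\mathbb R^2$ with pairwise distances at least 1 such that every segment of length $\epsilon^{-1-o(1)}$ passes within $\epsilon$ of $F$. We need only the following consequence. There is an absolute constant $C_0\ge1$ such that, for $0<\epsilon\le\frac12$, every segment of length $C_0\epsilon^{-2}$ passes within $\epsilon$ of $F$. In particular, every disc of radius $r_0=2C_0+1$ meets $F$.

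Let $p_1,\dots,p_k$ be the $k$ points of $F$ nearest the origin, and apply Lemma C.1 with $\epsilon'=1/(4k)$. The theorem is trivial if $\sqrt\eta\le1/k$. Otherwise (5) holds with $\gamma=\sqrt\eta/4\le\frac12$. Put $M=L$ for (F2) and $M=L^2$ for (F3). We must prove
$$\sqrt k\le CM\gamma^{-450}. \tag{7}$$

Let $V=4C_0\gamma^{-2}$, and note that $V\ge5r_0$. We may assume $V+r_0+1\le\sqrt k/8$, since otherwise (7) holds. A disc of radius $r$ contains at most $(2r+1)^2$ points of $F$, so every point of $F$ within $\sqrt k/4$ of the origin is a class.

Place an $N\times N$ grid of spacing $3r_0$ within distance $\sqrt k/8$ of the origin, with $N\ge\sqrt k/C$. Identify each node with a class within distance $r_0$ of it. These classes are distinct, and neighbors are at most $5r_0$ apart.

Let $u_a$ be the orthogonal projection of $w_a$ onto the plane. For a grid edge $e=\{a,b\}$ put $y_e=|u_a-u_b|$. By (6), the $u_a$ are distinct and $\|w_a-w_b\|\le5r_0y_e/(2\gamma)$. We write $D(x,r)$ for a closed disc.

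### D.2 An area inequality

**Lemma D.1.** *For each grid edge $e$, choose an endpoint $a(e)$ and a number $0\le\rho_e\le y_e$. Then*
$$\sum_e\rho_e^2\le C\gamma^{-18}\operatorname{area}\Big(\bigcup_eD(u_{a(e)},\rho_e)\Big).$$

*Proof.* Consider the convex function $\psi(x)=\max_a(u_a\cdot x+\beta_a)$ on the plane. By (5), it is affine with gradient $u_a$ on $D(p_a,\gamma)$.

Fix $e=\{a,b\}$ with $a=a(e)$ and $\rho=\rho_e>0$. Let $I$ index the points of $F$ within $V+1$ of the segment $[p_a,p_b]$. They are all classes, and $m=|I|\le CV^2$.

The union of the subdifferentials $\partial\psi(x)$ over this segment is connected and contains $u_a$ and $u_b$. On it, the distance to $u_a$ therefore takes every value in $[0,\rho/2]$. The values within $\rho/(8m)$ of some $|u_i-u_a|$, $i\in I$, have total length at most $\rho/4$. So there are $x_0\in[p_a,p_b]$ and $q\in\partial\psi(x_0)$ with
$$|q-u_a|\le\rho/2,\qquad |q-u_i|\ge\rho/(8m)\quad(i\in I).$$

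The convex function $h(x)=\psi(x)-\psi(x_0)-q\cdot(x-x_0)$ is nonnegative and vanishes at $x_0$. Every segment of length $V$ starting at $x_0$ contains a point $x$ within $\gamma/2$ of some $p_i$, $i\in I$. On $D(x,\gamma/2)$ the function $h$ is affine and nonnegative, with gradient $u_i-q$. Hence $h(x)\ge\gamma\rho/(16m)$. Since $h$ is nondecreasing along rays from $x_0$, the same bound holds on the whole circle $|x-x_0|=V$.

Let $D_e$ be the open disc with center $q$ and radius $\gamma\rho/(16mV)$. It lies in $D(u_a,\rho)$. For $q'\in D_e$, the function $\psi(x)-q'\cdot x$ is larger on that circle than at $x_0$. It therefore has a global minimizer inside the circle, and so within $2V$ of $p_a$.

This minimizer is unique if $q'$ lies on none of the finitely many segments $[u_i,u_j]$, because $q'$ is then interior to the subdifferential at the minimizer. Thus almost every $q'$ belongs to at most $CV^2$ of the discs $D_e$. Summing their areas proves the lemma with the constant $CV^2(V^3/\gamma)^2=C\gamma^{-18}$. $\square$

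We can now fix an integer $K$ with $10^6\le K\le C\gamma^{-18}$ such that
$$\sum_e\rho_e^2\le\frac K{100}\operatorname{area}\Big(\bigcup_eD(u_{a(e)},\rho_e)\Big),\qquad \|w_a-w_b\|\le\sqrt K\,y_e\quad(e=\{a,b\}). \tag{8}$$
It suffices to show $N\le CMK^{25}$, so we may assume $N\ge K^7$.

### D.3 Choosing a scale

Let $D(o,R)$ be a smallest disc that contains $u_a$ for at least $N^2/100$ nodes. Then $R>0$. The disc $D(o,2R)$ is covered by 16 discs of radius $R/\sqrt2$, so it contains $u_a$ for fewer than $N^2/2$ nodes.

Put $f(a)=\min(|u_a-o|,2R)$. Call a row or column of the grid *active* if $f$ varies by at least $R/2$ on it. At least $N/100$ rows meet $\{f\le R\}$, and at least $N/2$ columns meet $\{f=2R\}$. If one of these rows is inactive, then all of these columns are active. Transposing the grid if necessary, we have at least $N/100$ active rows.

Set $\rho_e=\min(y_e,R)$ if $e$ has an endpoint $a$ with $u_a\in D(o,3R)$, and $\rho_e=0$ otherwise. By (8),
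$$\sum_e\rho_e^2\le KR^2. \tag{9}$$
Call a row *good* if its edges satisfy $\sum\rho_e^2\le200KR^2/N$. By (9), at least $N/200$ rows are both active and good. On a good row, every edge with an endpoint mapped into $D(o,3R)$ has $y_e=\rho_e\le R/100$.

Let $\mathcal E$ be the set of edges in good rows whose two endpoints satisfy $|u-o|\le2.1R$ and $|u|\ge R/10$. We claim that
$$\sum_{e\in\mathcal E}y_e^2\ge R^2/3200. \tag{10}$$

In an active good row, walk from a minimizer of $f$ toward a maximizer, and stop once $|u-o|$ has increased by at least $R/2$. Along the walk, $u$ stays in $D(o,2.01R)$. The intervals spanned by $|u-o|$ over its edges cover a length of at least $R/2$.

An edge having an endpoint with $|u|<R/10$ spans a subinterval of $[\,|o|-0.11R,\ |o|+0.11R\,]$. The other edges of the walk lie in $\mathcal E$, so they have $\sum y_e\ge R/4$. By Cauchy–Schwarz, they have $\sum y_e^2\ge R^2/(16N)$. Summing over $N/200$ rows proves (10).

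### D.4 Covering by thin strips

Split the columns into $K^3$ consecutive groups of nearly equal size, and the rows into $K^6$ such groups. This divides the grid into $K^9$ boxes, each of width at most $2N/K^3$ and height at most $2N/K^6$. By (9), each group of columns contains a column with $\sum\rho_e^2\le2K^4R^2/N$.

Suppose that $a$ and $b$ are left endpoints of edges of $\mathcal E$ and lie in the same box. Join them by following the row of $a$, then the chosen column, then the row of $b$. Applying Cauchy–Schwarz to each of the three parts, we find that along this path
$$\sum\rho_e\le\frac{20R+2R+20R}K=\frac{42R}K,\qquad \sum\rho_e^2\le\frac{3K^4R^2}N.$$
The path starts with $u_a\in D(o,2.1R)$. By induction along it, $u$ stays in $D(o,3R)$ and $\rho_e=y_e$ on every edge.

By (8), all weight vectors on the path are within $42R/\sqrt K\le R/20\le\|w_a\|/2$ of $w_a$. The squares of their increments sum to at most $3K^5R^2/N$. Apply Lemma C.2 and project onto the plane. In either format,
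$$\operatorname{dist}(u_b,\mathbb Ru_a)\le\theta R,\qquad \theta=60\sqrt{3MK^5/N}.$$

Every $e\in\mathcal E$ also has $y_e\le\min(\theta R,R/100)$. Fix $a$, and let $b$ range over the left endpoints in its box. The corresponding discs $D(u_b,y_e)$ all lie in the intersection of $D(o,3R)$ with one strip of width $4\theta R$. This set has area at most $24\theta R^2$.

Apply (8) to the edges of $\mathcal E$ alone, and use (10):
$$\frac{R^2}{3200}\le\frac K{100}\cdot K^9\cdot24\,\theta R^2.$$
Hence $\theta\ge K^{-10}/C$, which is $N\le CMK^{25}$. This proves (7). $\square$

## E Proof of Theorem 4.6

Put $\alpha=2\sqrt\epsilon$ and $A=\lfloor1/(16\alpha)\rfloor$, with $\epsilon_0$ small enough that $A\ge4$. Let $J=\lfloor\log(k/2)/\log(4A)\rfloor$.

Start with a segment of length $A^J$ along a line of the unit triangular lattice. Given a segment of length $A^j$ with $j\ge1$, build on it a strip of $2A-1$ equilateral triangles of side $A^{j-1}$. The $4A-1$ sides of these triangles are its *children*. The $A$ children that partition the segment are its *base pieces*. Repeat until the segments have length 1.

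The unit segments have at most $2(4A)^J\le k$ endpoints, all in the lattice. Add further lattice points to obtain $k$ points. By Lemma C.1, there is $\Sigma$ for which efficiency at least $1-\epsilon$ implies (6) with $4\gamma^2=1-2\epsilon$.

For a segment of the family from $p_a$ to $p_b$, with unit direction $e$, define
$$h=\langle e,w_b-w_a\rangle,\qquad \xi=w_b-w_a-he.$$
The number $h$ does not depend on the orientation. For a unit segment, (6) gives $h>0$ and $\|\xi\|\le\alpha h$. Both $h$ and $\xi$ add over base pieces, so these bounds hold for every segment of the family.

Around any triangle of a strip, $\sum_{i=1}^3h_ie_i=-\sum_{i=1}^3\xi_i$. The component in the plane perpendicular to $e_3$ gives
$$\tfrac{\sqrt3}2\,|h_1-h_2|\le3\alpha\max_ih_i,$$
and likewise for the other pairs. Thus $\min_ih_i\ge(1-4\alpha)\max_ih_i$.

Any two base pieces of a segment are linked by fewer than $2A$ adjacent triangles. The ratio of their values of $h$ is therefore at least $(1-4\alpha)^{2A}\ge1-8A\alpha\ge\frac12$. So each base piece carries at most a fraction $2/A$ of the value of its parent.

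Let $H$ be the value of the initial segment. The values of its unit pieces sum to $H$, and each is at most $(2/A)^JH$. Part 1 of Lemma C.2 along this segment gives
$$H^2\le L(1+\alpha^2)\sum h^2\le2L\,(2/A)^JH^2.$$
Therefore $L\ge\frac12(A/2)^J$, and
$$\log_2L\ge\Big(1-\frac3{\log_2(4A)}\Big)\log_2k-\log_2A-1.$$
Since $1/(64\sqrt\epsilon)\le A\le1/(32\sqrt\epsilon)$, the theorem follows. $\square$

## F Proof of Theorem 4.1

The formats are nested, so all three upper bounds follow from part 2 of Theorem 4.2 with $\epsilon=\min(1-\eta,\frac12)$.

The bound in part 1 of Theorem 4.3 tends to zero with $x$. Efficiency $\eta$ in (F1) therefore requires $x\ge x_\eta$ for some $x_\eta>0$ that depends only on $\eta$. This gives the first lower bound for $k\ge3$, and the case $k=2$ is trivial. The other two lower bounds follow from Theorem 4.5. $\square$
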